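# Global Convergence of Policy Gradient in Average Reward Markov Decision Processes Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Murthy, Shufaro, Levy, Srikant and Mannor (2024) showed that projected policy gradient has optimality gap $O(1/T)$ after $T$ iterations in ergodic tabular average reward Markov decision processes (MDPs). Most of their proof is spent bounding the second derivative of the average reward. We give a short, self-contained proof that needs no derivative estimate. At each state, we compare the projected step with a mixture of the current policy and an optimal one. The performance difference identity turns this comparison into a scalar recursion, which a one-line induction solves. With the same step size and the same MDP constants, we obtain their bound with the factor $128$ replaced by $4$ and without its exponential term. The proof covers every constant step size, does not need aperiodicity, and also applies to discounted reward MDPs.

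## 1 Introduction

The average reward criterion suits systems that run indefinitely, such as queues and communication networks. Projected policy gradient is the most direct first-order method for this criterion: it takes a gradient step and projects back onto the set of policies. Kumar et al. (2024) proved that its iterates satisfy

$$
\rho^*-\rho^{\pi_{k+1}}\le\max\left(\frac{128\,|\mathcal S|\,L_2^\Pi\,C_{PL}^2}{k},\ 2^{-k/2}\,(\rho^*-\rho^{\pi_0})\right). \tag{1}
$$

Here $\rho^*$ is the optimal average reward, $C_{PL}$ is a distribution mismatch coefficient, and $L_2^\Pi$ is an explicit smoothness constant. Their proof uses the step size $1/L_2^\Pi$.

Inequality (1) is their Theorem 1 as restated and proved in their appendix. The statement in their main text omits the factor $|\mathcal S|$, and Sections 3 and 4 address that version too.

Smoothness takes work to establish when there is no discount factor. We show that (1) does not depend on it.

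### 1.1 Related Work

For discounted reward MDPs, Agarwal et al. (2021) derive global convergence of projected policy gradient from smoothness and gradient domination. Zhang et al. (2020) and Xiao (2022) obtain the rate $O(1/k)$, again using smoothness.

The closest argument to ours is that of Liu et al. (2023), who treat every constant step size in the discounted setting. They bound the improvement at each state from below and then apply the performance difference lemma. We follow this plan. Their bound at a single state comes from the explicit formula for projection onto the simplex and an analysis of its support, and it contains a factor $2+5|\mathcal A|$. The same bound underlies the linear rates of Liu, Li and Wei (2024) and the finite horizon analysis of Hu, Yu and Xia (2026). Our Lemma 2 replaces it with a stronger inequality that uses only the definition of a nearest point. Removing the factor $|\mathcal A|$ is what lets this plan reach (1).

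For average reward MDPs, every proof of (1) known to us goes through smoothness. Smoothness-free analyses exist for policy mirror descent; see Lee and Ryu (2026) and Arda and Eryilmaz (2026), which build on Xiao (2022). That is a different algorithm, in which the state distribution is removed from the gradient so that distances to the optimal policy telescope. We share with these works the step of changing the state distribution in a sum of nonnegative improvements.

Two further ideas come from convex optimization. Comparing a proximal step with a point on the segment towards an optimum is a device of Nesterov (2013). Zhang et al. (2020) use it, together with smoothness, in the space of occupancy measures. Our final induction is the standard one for the Frank–Wolfe method (Jaggi, 2013). Our observation is that the segment comparison, made separately at each state, removes the need for smoothness.

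### 1.2 Contributions

- **A Simpler Proof:** The rate follows from one identity, one expansion of a squared distance, and one induction. We need no mixing estimate, Hessian bound, gradient mapping estimate, formula for the projection, or case analysis.
- **A Stronger Bound:** We improve (1) by a factor of $32$, allow every constant step size, and assume only irreducibility.
- **Extension to Discounted Reward MDPs:** The same argument recovers the discounted rate of Xiao (2022) and sharpens the improvement bound of Liu et al. (2023).
- **Dependence on the State Space:** An exactly solvable example shows that the factor $|\mathcal S|$ in (1) is necessary at the step size $1/L_2^\Pi$.

## 2 Preliminaries

This section fixes the model, the algorithm, and the constants in (1).

### 2.1 Average Reward MDP Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with $|\mathcal A|\ge2$. Let $\mathbb P(s'|s,a)$ be the transition kernel and $r(s,a)\in\mathbb R$ the reward. A policy $\pi\in\Pi=\Delta(\mathcal A)^{\mathcal S}$ assigns a distribution $\pi_s$ over actions to each state $s$. It induces

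$$
\mathbb P^\pi(s'|s)=\sum_a\pi_s(a)\,\mathbb P(s'|s,a),\qquad r^\pi(s)=\sum_a\pi_s(a)\,r(s,a).
$$

**Assumption 1.** *The matrix $\mathbb P^\pi$ is irreducible for every $\pi\in\Pi$.*

We use the following textbook facts about finite irreducible chains (Puterman, 1994, Chapter 8 and Appendix A). The stationary distribution $d^\pi$ is unique and positive. The average reward is $\rho^\pi=\langle d^\pi,r^\pi\rangle$. The Bellman equation

$$
\rho^\pi\mathbf 1+v^\pi=r^\pi+\mathbb P^\pi v^\pi \tag{2}
$$

has a solution $v^\pi$, unique up to an additive constant. The choice of this constant affects neither (3) nor (4) below.

Put $Q^\pi_s(a)=r(s,a)-\rho^\pi+\sum_{s'}\mathbb P(s'|s,a)\,v^\pi(s')$. The *advantage* of a distribution $p\in\Delta(\mathcal A)$ at state $s$ is

$$
A^\pi_s(p)=\langle Q^\pi_s,\ p-\pi_s\rangle .
$$

Directly from these definitions, for any $\pi'\in\Pi$,

$$
A^\pi_s(\pi'_s)=\big[\,r^{\pi'}-r^\pi+(\mathbb P^{\pi'}-\mathbb P^\pi)\,v^\pi\big](s). \tag{3}
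$$

The policy gradient has entries $d^\pi(s)Q^\pi_s(a)$ (Sutton et al., 1999). Since $\Pi$ is a product of simplices, Euclidean projection onto $\Pi$ acts on each state separately. Projected policy gradient with step size $\eta>0$ is therefore the iteration

$$
\pi_{k+1,s}=\mathbf{Proj}_{\Delta(\mathcal A)}\big[\pi_{k,s}+\eta\,d^{\pi_k}(s)\,Q^{\pi_k}_s\big]\qquad\forall s\in\mathcal S,\ k\ge0. \tag{4}
$$

### 2.2 Constants of the MDP

Uniqueness of $d^\pi$ implies that it is continuous on the compact set $\Pi$. Hence an optimal policy $\pi^*$ exists, and

$$
C_{PL}=\max_{\pi\in\Pi,\ s\in\mathcal S}\frac{d^{\pi^*}(s)}{d^\pi(s)}\in[1,\infty). \tag{5}
$$

The remaining constants are those of Kumar et al. (2024). We need them only to express our bound in the form (1). Let $\Phi=I-\mathbf 1\mathbf 1^\top/|\mathcal S|$, and let $\|\cdot\|_\infty$ denote both the maximum norm and the operator norm it induces.

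**Table 1: Constants entering $L_2^\Pi$**

| Constant | Definition |
|---|---|
| $C_m$ | $\max_\pi\lVert(I-\Phi\mathbb P^\pi)^{-1}\rVert_\infty$ |
| $C_p$ | $\max_{\pi\ne\pi'}\lVert\mathbb P^{\pi'}-\mathbb P^\pi\rVert_\infty/\lVert\pi'-\pi\rVert_2$ |
| $C_r$ | $\max_{\pi\ne\pi'}\lVert r^{\pi'}-r^\pi\rVert_\infty/\lVert\pi'-\pi\rVert_2$ |
| $\kappa_r$ | $\max_\pi\lVert\Phi r^\pi\rVert_\infty$ |

In these terms,

$$
L_2^\Pi=4\Big(C_p^2C_m^2\kappa_r+C_pC_mC_r+(C_p+1)(C_m^2C_p\kappa_r+C_mC_r)+4(C_m^3C_p^2\kappa_r+C_m^2C_pC_r)\Big). \tag{6}
$$

We treat (6) as the definition of a number. We never use that it is a smoothness constant.

## 3 Main Results

**Theorem 1.** *Under Assumption 1, let $\pi_k$ be the iterates of (4), for any $\pi_0\in\Pi$ and any $\eta>0$. Write $\delta_k=\rho^*-\rho^{\pi_k}$ and*

$$
B=\max\left(\frac{4|\mathcal S|C_{PL}^2}{\eta},\ 2C_{PL}\,\delta_0\right).
$$

*Then for every $k\ge0$,*

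$$
\delta_k\ \le\ \frac{B}{k+2C_{PL}}\ \le\ \frac{4C_{PL}^2}{k+2}\,\max\left(\frac{|\mathcal S|}{\eta},\ L_2^\Pi\right). \tag{7}
$$

At the step size $\eta=1/L_2^\Pi$, this gives

$$
\rho^*-\rho^{\pi_k}\le\frac{4\,|\mathcal S|\,L_2^\Pi\,C_{PL}^2}{k+2},
$$

which implies (1). Summing over $k<T$ gives $O(\log T)$ regret. For $\eta\ge|\mathcal S|/L_2^\Pi$, the bound is $4L_2^\Pi C_{PL}^2/(k+2)$, which implies the version of (1) without $|\mathcal S|$. If $L_2^\Pi=0$, every policy is optimal by Lemma 4 below.

Appendix A contains the complete proof.

### 3.1 Key Ideas and Proof Outline

In the usual analysis, smoothness controls the error of a linear approximation to the objective. In an MDP, the exact change in the objective is the same sum over states as its linear approximation, with the weights $d^{\pi_k}(s)$ replaced by $d^{\pi_{k+1}}(s)$. For the update (4), every term of this sum is nonnegative. So we need only a lower bound on the weights, and (5) already supplies one.

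#### 3.1.1 Improvement at a single state

The exact change is given by the classical performance difference identity (Kakade and Langford, 2002; Cao, 2007).

**Lemma 1.** *For all $\pi,\pi'\in\Pi$,*

$$
\rho^{\pi'}-\rho^\pi=\sum_s d^{\pi'}(s)\,A^\pi_s(\pi'_s).
$$

The next lemma says that, up to a quadratic penalty, the update gains at least as much as moving a fraction $t$ of the way to any other distribution.

**Lemma 2.** *For all $k\ge0$, $s\in\mathcal S$, $p\in\Delta(\mathcal A)$ and $t\in[0,1]$,*

$$
A^{\pi_k}_s(\pi_{k+1,s})\ \ge\ t\,A^{\pi_k}_s(p)-\frac{t^2}{\eta\,d^{\pi_k}(s)}.
$$

#### 3.1.2 Convergence of policy gradient

Taking $t=0$ in Lemma 2 gives the nonnegativity mentioned above. Taking $p=\pi^*_s$ and averaging over $d^{\pi^*}$ then gives a recursion for the gap.

**Lemma 3.** *For all $k\ge0$ and $t\in[0,1]$,*

$$
\delta_{k+1}\le\left(1-\frac{t}{C_{PL}}\right)\delta_k+\frac{|\mathcal S|\,t^2}{\eta}.
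$$

The parameter $t$ appears only in the analysis, so we may choose it afresh at each iteration. The choice $t=2C_{PL}/(k+2C_{PL})$ proves the first inequality in (7), and with it the $O(1/k)$ rate. The second inequality follows from a crude bound on the initial gap.

**Lemma 4.** *For every $\pi\in\Pi$, we have $\rho^*-\rho^\pi\le L_2^\Pi$.*

### 3.2 Extension to Discounted Reward MDPs

Consider a discounted MDP with $\gamma\in(0,1)$, rewards in $[-1,1]$, and a positive initial distribution $\mu$. Assumption 1 is not needed here. The objective is $\rho^\pi_{\mu,\gamma}=\mu^\top(I-\gamma\mathbb P^\pi)^{-1}r^\pi$. Let $D=\max_s d^*_{\mu,\gamma}(s)/\mu(s)$, where $d^*_{\mu,\gamma}=(1-\gamma)\mu^\top(I-\gamma\mathbb P^{\pi^*})^{-1}$ is the occupancy measure of an optimal policy. For every $\eta>0$, projected policy gradient satisfies

$$
\rho^*_{\mu,\gamma}-\rho^{\pi_k}_{\mu,\gamma}\le\frac{4D}{(1-\gamma)^2(k+2)}\,\max\left(\frac{|\mathcal S|D}{\eta},\ 1\right). \tag{8}
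$$

At $\eta=(1-\gamma)^3/(2\gamma|\mathcal A|)$, the right side is at most $8|\mathcal S||\mathcal A|D^2/\big((1-\gamma)^5(k+2)\big)$. This is the rate of Xiao (2022). Appendix B proves (8) and derives the improvement bound of Liu et al. (2023) from Lemma 2.

## 4 An Exactly Solvable Example

Take $n$ states and two actions, with $\mathbb P(s'|s,a)=1/n$, $r(s,1)=1$ and $r(s,2)=0$. Every $d^\pi$ is uniform and $\Phi\mathbb P^\pi=0$. Hence

$$
C_{PL}=C_m=1,\qquad C_p=0,\qquad C_r=1/\sqrt2,\qquad L_2^\Pi=2\sqrt2 .
$$

Start from the policy that always plays action 2. Each update (4) raises the probability of action 1 by $\eta/(2n)$ until it reaches $1$, so

$$
\delta_k=\max\left(0,\ 1-\frac{k\eta}{2n}\right).
$$

With $\eta=1/L_2^\Pi$ and $k=n$, we get $\delta_{k+1}>1/2$. Without the factor $|\mathcal S|$, the right side of (1) would be $\max(256\sqrt2/n,\,2^{-n/2})$, which tends to $0$ as $n\to\infty$. So with the constants (5) and (6) and this step size, a factor of order $|\mathcal S|$ is unavoidable. The example says nothing about whether the dependence on $C_{PL}$ is optimal.

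# Appendix

## A Convergence of Average Reward Projected Policy Gradient

Throughout, $C=C_{PL}$.

### A.1 Proof of Lemma 1

By (3) and (2),

$$
A^\pi_s(\pi'_s)=\big[\,r^{\pi'}+\mathbb P^{\pi'}v^\pi-v^\pi\big](s)-\rho^\pi .
$$

Average over $s\sim d^{\pi'}$. The terms in $v^\pi$ cancel because $d^{\pi'}$ is stationary for $\mathbb P^{\pi'}$, leaving $\rho^{\pi'}-\rho^\pi$. ∎

### A.2 Proof of Lemma 2

Write $x=\pi_{k,s}$, $y=\pi_{k+1,s}$, $q=Q^{\pi_k}_s$ and $\alpha=\eta\,d^{\pi_k}(s)>0$. By (4), $y$ is the point of the simplex nearest to $x+\alpha q$. The point $x+t(p-x)$ also lies in the simplex, so

$$
\|(y-x)-\alpha q\|_2^2\le\|t(p-x)-\alpha q\|_2^2 .
$$

Expanding both sides and dropping $\|y-x\|_2^2\ge0$ gives

$$
2\alpha\langle q,y-x\rangle\ge2\alpha t\,\langle q,p-x\rangle-t^2\|p-x\|_2^2 .
$$

Since $p$ and $x$ are probability vectors, $\|p-x\|_2^2\le\|p\|_2^2+\|x\|_2^2\le2$. Dividing by $2\alpha$ proves the lemma. ∎

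### A.3 Proof of Lemma 3

Let $g(s)=A^{\pi_k}_s(\pi_{k+1,s})$. Lemma 2 with $t=0$ shows that $g\ge0$. Therefore

$$
\begin{aligned}
C(\delta_k-\delta_{k+1})
&=C\sum_s d^{\pi_{k+1}}(s)\,g(s) &&\text{(Lemma 1)}\\
&\ge\sum_s d^{\pi^*}(s)\,g(s) &&\text{(by (5), since } g\ge0)\\
&\ge t\sum_s d^{\pi^*}(s)\,A^{\pi_k}_s(\pi^*_s)-\frac{t^2}{\eta}\sum_s\frac{d^{\pi^*}(s)}{d^{\pi_k}(s)} &&\text{(Lemma 2 with } p=\pi^*_s)\\
&\ge t\,\delta_k-\frac{t^2\,|\mathcal S|\,C}{\eta} &&\text{(Lemma 1 and (5)).}
\end{aligned}
$$

Divide by $C$ and rearrange. ∎

### A.4 Proof of Lemma 4

We first check that the inverse in Table 1 exists. If $x=\Phi\mathbb P^\pi x$, then $\mathbf 1^\top x=0$ and $x-\mathbb P^\pi x$ is a constant vector. Averaging over $d^\pi$ shows that this constant is $0$. By irreducibility $x$ is constant, so $x=0$. Moreover $(I-\Phi\mathbb P^\pi)\mathbf 1=\mathbf 1$, so $C_m\ge1$.

Choose $v^\pi$ with $\mathbf 1^\top v^\pi=0$. Applying $\Phi$ to (2) gives $(I-\Phi\mathbb P^\pi)v^\pi=\Phi r^\pi$, so $\|v^\pi\|_\infty\le C_m\kappa_r$.

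Fix $s$, and let $\pi'$ agree with $\pi^*$ at $s$ and with $\pi$ elsewhere. Then $\|\pi'-\pi\|_2\le\sqrt2$, so (3) and (6) give

$$
A^\pi_s(\pi^*_s)\le\sqrt2\,(C_r+C_pC_m\kappa_r)\le4\,(C_mC_r+C_m^2C_p\kappa_r)\le L_2^\Pi .
$$

Average over $s\sim d^{\pi^*}$ and apply Lemma 1. ∎

### A.5 Proof of Theorem 1

We show by induction that $\delta_k\le B/(k+2C)$. The case $k=0$ holds because $B\ge2C\delta_0$.

Suppose the bound holds for $k$, and put $m=k+2C\ge2$. Apply Lemma 3 with $t=2C/m\in[0,1]$, and use $4|\mathcal S|C^2/\eta\le B$:

$$
\delta_{k+1}\le\left(1-\frac2m\right)\frac Bm+\frac B{m^2}=\frac{B(m-1)}{m^2}\le\frac B{m+1}.
$$

This proves the first inequality in (7). The second follows from $C\ge1$ and from $\delta_0\le L_2^\Pi$, which is Lemma 4. ∎

## B Extension to Discounted Reward MDPs

### B.1 Proof of (8)

Redefine

$$
v^\pi=(I-\gamma\mathbb P^\pi)^{-1}r^\pi,\qquad Q^\pi_s(a)=r(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)\,v^\pi(s'),\qquad (d^\pi)^\top=\mu^\top(I-\gamma\mathbb P^\pi)^{-1}.
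$$

The policy gradient again has entries $d^\pi(s)Q^\pi_s(a)$ (Sutton et al., 1999), so the algorithm is still (4). Now

$$
A^\pi_s(\pi'_s)=\big[\,r^{\pi'}-(I-\gamma\mathbb P^{\pi'})\,v^\pi\big](s),
$$

and summing against $d^{\pi'}$ gives Lemma 1 for $\rho_{\mu,\gamma}$.

The proofs of Lemma 2, Lemma 3 and the first inequality in (7) do not use that $d^\pi$ sums to one, so they apply unchanged. Since $d^\pi\ge\mu$ entrywise, $1\le C_{PL}\le D/(1-\gamma)$. Also $\delta_0\le2/(1-\gamma)$. Substituting these bounds gives (8). ∎

### B.2 The improvement bound at a single state

Let $\alpha=\eta\,d^{\pi_k}(s)$ and $M=\max_pA^{\pi_k}_s(p)\ge0$, and put $z=\alpha M$. Lemma 2, with a maximizing $p$ and $t=z/(z+2)$, gives

$$
A^{\pi_k}_s(\pi_{k+1,s})\ \ge\ \frac{z^2(z+1)}{\alpha(z+2)^2}\ \ge\ \frac{z^2}{\alpha(z+4)}\ =\ \frac{M^2}{M+4/\alpha},
$$

where we used $(z+1)(z+4)\ge(z+2)^2$. This is Theorem 3.2 of Liu et al. (2023), with $4$ in place of $2+5|\mathcal A|$.
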